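# Limits of Exact Support Vector Methods for Average Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support vector training for mean average precision (MAP) rests on an algorithm of Yue, Finley, Radlinski and Joachims that finds the most violated constraint exactly. Their algorithm is for margin rescaling. We show that under slack rescaling, the other standard structural SVM, the same problem is NP-hard with binary relevance. Exact training is then NP-hard with two queries and one feature. Without any complexity assumption, exact linear descriptions of the slack-rescaled constraints need $2^{n^{\Omega(1)}}$ inequalities for infinitely many list lengths $n$, even with auxiliary variables. We also classify margin rescaling when the loss is a fixed nondecreasing rational polynomial in the average precision loss: the most violated constraint can be found in polynomial time if the polynomial is convex on $[0,1]$, and finding it is NP-hard otherwise. These lower bounds concern exact or exponentially accurate solutions. The slack-rescaled constraint admits a fully polynomial approximation scheme.

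**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Average Precision, Structural SVMs, Slack Rescaling, Lower Bounds

## 1. INTRODUCTION

Average precision does not split into independent terms for documents or document pairs. Nevertheless, Yue et al. [17] showed that a structural SVM for this measure has an efficient exact oracle for its most violated constraint. It is natural to ask which other objectives built on average precision admit such an oracle.

Related work has followed two directions. The first improves the oracle while keeping the objective linear in the loss. Mohapatra et al. [10] reduce its running time and prove a matching bound for comparison algorithms. Song et al. [14] allow the loss to enter with either sign.

The second direction studies slack rescaling [15], in which the loss multiplies the margin violation. This formulation also bounds the training loss, and it ignores outputs that are already well separated. Sarawagi and Gupta [13] approximate its most violated constraint. Choi et al. [2] show that a margin-rescaling oracle, used as a black box, does not suffice to find it. Bauer et al. [1] give exact dynamic programs for losses determined by statistics with few values. None of this settles the case of average precision, which has explicit structure but many values.

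In this paper, we prove that exact slack rescaling is intractable for binary average precision. The oracle is NP-hard (Theorem 2), training is NP-hard (Theorem 3), and there is no polynomial-size linear formulation of the constraints (Theorem 4). We then determine, for nondecreasing polynomial transformations of the loss, exactly when the margin-rescaled oracle stays tractable, assuming P ≠ NP (Theorem 5).

Maximizing a product of two arbitrary linear functions of binary variables is known to be NP-hard [5]. Our difficulty is that average precision has no coefficients for a reduction to choose. An adjacent swap changes the sum of precisions by $i/(r(r-1))$, where $i<r$ and $r$ is at most the number of documents. Moreover, different swaps must fit into one ranking. From Wojtczak's hardness proof for subset sum over rationals [16] we take the idea of storing separate equations in separate denominators. The new step is to realize such a system with these restricted fractions (Theorem 1).

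Section 2 defines the problems and Section 3 gives the encoding. Section 4 treats slack rescaling, and Section 5 treats transformed losses.

## 2. THE LEARNING PROBLEM

A query has $P\ge1$ relevant and $N\ge1$ non-relevant documents, with $n=P+N$. Inputs list every document and give rational numbers in binary. For a ranking $\sigma$, let $\rho_1\le\dots\le\rho_P$ count the non-relevant documents above each relevant one. The loss, one minus average precision, is

$$\Delta(\sigma)=\frac1P\sum_{i=1}^P\frac{\rho_i}{i+\rho_i}. \tag{1}$$

A *mixed pair* $(d,d')$ consists of a relevant $d$ and a non-relevant $d'$. For a score vector $s$, define

$$V_s(\sigma)=\sum_{\text{mixed }(d,d'):\ d'\text{ above }d}(s_d-s_{d'}).$$

Take $s_d=\frac{2}{PN}\mathbf w^T\phi(\mathbf x,d)$, where $\phi$ is the query/document feature map. Then $V_s(\sigma)$ is the amount by which the discriminant of [17] prefers the true ranking to $\sigma$.

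**Optimization Problem 1.** Given $\ell$ queries, minimize $\frac12\|\mathbf w\|^2+\frac C\ell\sum\xi$, with one slack $\xi$ per query. For every ranking $\sigma$ of that query, require

$$\xi\ge\Delta(\sigma)-V_s(\sigma)\qquad\text{(margin rescaling)},\tag{2}$$

or, in the other version,

$$\xi\ge S_s(\sigma):=\Delta(\sigma)\,(1-V_s(\sigma))\qquad\text{(slack rescaling)}.\tag{3}$$

A perfect ranking gives $\xi\ge0$ in both versions. The most violated constraint is a ranking that maximizes the right-hand side.

### 2.1 Margin Rescaling vs Slack Rescaling

Consider two relevant documents (+) with score $1/2$ and one non-relevant document (−) with score $0$.

| Ranking | $\Delta$ | $V_s$ | $S_s$ |
|---|---|---|---|
| + + − | 0 | 0 | 0 |
| + − + | 1/6 | 1/2 | 1/12 |
| − + + | 5/12 | 1 | 0 |

Table 1: A Query with Three Documents

The middle ranking maximizes $S_s$. However, it maximizes $\lambda\Delta-V_s$ for no $\lambda\ge0$. The oracle of [17] therefore misses it however the loss is weighted.

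## 3. ENCODING SATISFIABILITY IN AVERAGE PRECISION

We will build a ranking with disjoint adjacent pairs that can be swapped independently. A set of swaps will reach a target loss exactly when it encodes a satisfying assignment.

### 3.1 A Packing Problem

A *packing instance* has bins $u$ with integer loads $L_u\ge0$, objects $e$ with integer sizes $\omega_e\ge1$, and a set of allowed pairs $(u,e)$. We assume $\sum L_u=\sum\omega_e$. A *solution* is a 0/1 vector $z$ on the allowed pairs such that

$$\sum_u z_{ue}=1\ \text{ for all }e,\qquad \sum_e\omega_ez_{ue}=L_u\ \text{ for all }u.\tag{4}$$

Let $M\ge1000$ be any integer that bounds the number of bins, the number of allowed pairs, and $\sum\omega_e$.

A *formula* consists of Boolean variables and constraints, each of which lists the allowed assignments to one, two or three variables. This includes 3-SAT.

**Lemma 1.** *A formula with $t$ variables and constraints in total can be converted in polynomial time to a packing instance with $M=O(t)$. Solutions correspond bijectively to satisfying assignments. The indicator of each value of a variable, and of each allowed assignment of a constraint, is a coordinate of $z$.*

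*Proof.* We pass through exact cover. Create an element for each variable $x$. Also create an element $(\kappa,x,\alpha)$ for each constraint $\kappa$, variable $x$ in $\kappa$, and $\alpha\in\{0,1\}$. The sets are

$$Y_{x,\alpha}=\{x\}\cup\{(\kappa,x,1-\alpha):\kappa\ni x\},\qquad Z_{\kappa,\beta}=\{(\kappa,x,\beta_x):x\in\kappa\},$$

where $\beta$ is allowed by $\kappa$. An exact cover selects one $Y$ per variable. It must then select, for each constraint, the $Z$ that agrees with these choices. Exact covers thus correspond to satisfying assignments.

Now give each element a bin of load 1, and each set $Y$ of either kind a bin of load $|Y|$. Add a spare bin whose load makes the totals agree. For each set $Y$, create a *main* object of size $|Y|$, allowed in the bin of $Y$ and the spare bin. For each element of $Y$, create a unit object, allowed in the bin of $Y$ and the bin of that element.

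The bin of $Y$ must hold either its main object alone or all its unit objects. In the first case call $Y$ selected; its unit objects then fill the bins of its elements. Hence solutions correspond to exact covers, and the spare load is met automatically. The sets have total size $O(t)$. □

### 3.2 Choosing the Positions

Moving the $i$th relevant document from position $r-1$ to position $r$ lowers its precision by $i/(r(r-1))$. We choose $i$ so that the factor $r-1$ cancels.

**Observation 1.** *Let $X,\omega,a,b$ be positive integers with $a<b$. Put $p=1+Xa$, $q=1+Xb$, $r=pq$ and $i=\omega(b-a)(a+b+Xab)$. Since $r-1=X(a+b+Xab)$,*

$$\frac{i}{r(r-1)}=\frac{\omega(b-a)}{Xpq}=\frac{\omega}{X^2}\left(\frac1p-\frac1q\right).$$

One swap can therefore contribute $\omega$ to two equations, stored in the denominators $p$ and $q$.

Fix $X=M^{20}$. Number the bins from 1, and number the objects from 1 in nondecreasing order of size. We will choose

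$$a_u\in M^5+(u-1)M^2+I,\qquad b_e\in(3M+e)M^4+I,\qquad I=\{0,\dots,M^2-1\}.$$

Thus $M^5\le a_u<M^5+M^3$ and $3M^5<b_e<5M^5$. The *moduli* $p_u=1+Xa_u$ and $q_e=1+Xb_e$ lie in $[M^{25},M^{26}]$.

**Algorithm 1** Constructing the swaps

```
1: Π ← 1
2: for each bin, and then each object, do
3:    pick a in its range to minimize gcd(1 + Xa, Π)
4:    assign it the modulus 1 + Xa;  Π ← Π·(1 + Xa)
5: end for
6: list the allowed pairs (u,e) as k = 1,…,m, by e and then by u
7: get i_k, r_k from Observation 1 with (ω, a, b) = (ω_e, a_u, b_e)
8: j_k ← r_k − i_k
```

Define

$$\gamma_k=\frac{i_k}{r_k(r_k-1)},\qquad T=\frac1{X^2}\left(\sum_u\frac{L_u}{p_u}-\sum_e\frac{\omega_e}{q_e}\right).$$

Every $p_u$ is smaller than every $q_e$, so $T$ and all the $\gamma_k$ lie in $(0,M^{-64}]$.

#### 3.2.1 Proof of Correctness

We first show that the denominators keep the equations apart. The factorial bound in the proof is a classical counting device associated with Erdős.

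**Lemma 2.** *For $z\in\{0,1\}^m$, we have $\sum_k\gamma_kz_k=T$ if and only if $z$ satisfies (4).*

*Proof.* Consider one execution of line 3, and put $H=M^2$. A prime power $\pi^c$ divides $1+Xa$ for at most $1+\lfloor(H-1)/\pi^c\rfloor$ of the $H$ consecutive candidates $a$. Summing over the powers of each prime that divide $\Pi$ shows that

$$\prod_a\gcd(1+Xa,\Pi)\quad\text{divides}\quad\Pi\cdot(H-1)!.$$

There are at most $2M$ moduli, so $\Pi\le M^{52M}\le2^H$. The smallest gcd is therefore at most $2H$.

By Observation 1,

$$X^2\Big(\sum_k\gamma_kz_k-T\Big)=\sum_u\frac{\sum_e\omega_ez_{ue}-L_u}{p_u}-\sum_e\frac{\omega_e(\sum_uz_{ue}-1)}{q_e}.$$

The numerators are integers of absolute value at most $M^2$, and they all vanish exactly when (4) holds.

Suppose the sum is zero but some numerator is not. Let $p$ be the last chosen modulus with a nonzero numerator $c$, and let $\Pi$ be the product of the earlier moduli. Then $c\,\Pi/p$ is an integer, so $p/\gcd(p,\Pi)$ divides $c$. This is impossible because $p/\gcd(p,\Pi)\ge M^{25}/(2M^2)>M^2$. □

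Next we show that all the swaps fit into one ranking.

**Lemma 3.** *Both $i_k$ and $j_k$ strictly increase with $k$. Furthermore, $M^{20}\le i_k\le M^{37}$ and $M^{50}<j_k\le11M^{50}$.*

*Proof.* We claim that the integers $ab$ and $ab(b-a)$ strictly increase along the list. For a fixed object, $a$ increases and stays below $b/2$, which gives the claim. When we pass from $(a,b)$ to the pair $(a',b')$ of a later object, we have $b'-b>M^4-M^2>5M^3>b/M^2$. Hence

$$a'b'\ge M^5b'>(M^5+M^3)b>ab,$$

and also $b'-a'>b-a$. This proves the claim.

Now $i=\omega\,[X\,ab(b-a)+(b^2-a^2)]$, where $0<b^2-a^2<X$ and $\omega$ never decreases. So $i$ strictly increases. Also $X\le i\le M\cdot5M^5\cdot20XM^{10}\le M^{37}$.

Finally, $j=X^2ab+X(a+b)+1-i$ differs from $X^2ab$ by at most $M^{37}<X^2/2$. So $j$ strictly increases. Its bounds follow from $3M^{10}<ab<10M^{10}$. □

We can now define the *base ranking* $\sigma_0$. Put $i_0=j_0=0$. For each $k=1,\dots,m$, append four blocks, of which the first two may be empty:

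1. $j_k-j_{k-1}-1$ non-relevant documents;
2. $i_k-i_{k-1}-1$ relevant documents;
3. one relevant document $d_k$;
4. one non-relevant document $d'_k$.

End with a block of $Q$ relevant documents, where $Q=0$ until Section 5. Thus $P=i_m+Q$ and $N=j_m$, and $n=\Theta(M^{50})$ when $Q=0$.

We call $(d_k,d'_k)$ a *switch*. The document $d_k$ is the $i_k$th relevant one and has position $r_k-1$. Let $\sigma_z$ be $\sigma_0$ with switch $k$ reversed whenever $z_k=1$. Write $\Delta_0=\Delta(\sigma_0)$ and $\Delta^*=\Delta_0+T/P$. By Lemma 2,

$$\Delta(\sigma_z)=\Delta_0+\frac1P\sum_k\gamma_kz_k,\qquad \Delta(\sigma_z)=\Delta^*\iff z\text{ is a solution}.\tag{5}$$

This already has a consequence for evaluation. The mean average precision over all ways of breaking ties is easy to compute [9], but membership in the set of possible values is hard to decide.

**Theorem 1.** *Given a binary-labeled ranking with ties and a rational number, it is NP-complete to decide whether some way of breaking the ties has exactly that average precision. This holds even if every tie involves two documents.*

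*Proof.* A complete ranking is a certificate. For hardness, apply Lemma 1 to a 3-SAT formula, tie the two documents of every switch, and ask for the value $1-\Delta^*$. The construction takes polynomial time, and (5) gives correctness. □

## 4. SLACK RESCALING

### 4.1 Choosing the Scores

The oracle searches over all rankings, so the scores must exclude the unintended ones. Call a ranking *regular* if it agrees with $\sigma_0$ on every mixed pair other than the switches. Both $\Delta$ and $V$ depend only on the order of mixed pairs, so we identify each regular ranking with some $\sigma_z$.

Let $R=j_1-1$, so that $M^{50}\le R\le11M^{50}$. Choose a gap $g\ge2/R^2$. Define scores $v$ that are constant on each block of $\sigma_0$ and fall by $g$ from each block to the next. The one exception is that from $d_k$ to $d'_k$ they fall by $\gamma_k/P$, which is at most $1/R^2$. Put $\mu=V_v(\sigma_0)-\Delta_0$.

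**Lemma 4.** *For any $Q\ge0$, regular rankings satisfy $V_v=\Delta+\mu$, and all other rankings satisfy $V_v\ge\Delta+\mu+g/2$.*

*Proof.* Reversing switch $k$ adds $\gamma_k/P$ to both $\Delta$ and $V_v$. This proves the first statement.

Given an irregular $\sigma$, let $z$ record which switches it reverses. Let $F\ge1$ count the other mixed pairs on which it disagrees with $\sigma_0$. Each such pair has score difference at least $g$, and $\sigma_0$ orders it by score. Hence $V_v(\sigma)\ge V_v(\sigma_z)+gF$.

For each relevant document, count the non-relevant documents above it. The count vectors of $\sigma$ and $\sigma_z$ are within $\ell_1$ distance $F$, and sorting both does not increase this distance. All counts of $\sigma_z$ are at least $R$. In (1), lowering a count lowers its term, while raising a count $\rho\ge R$ by one adds

$$\frac{i}{P(i+\rho)(i+\rho+1)}\le\frac1{R^2}.$$

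Thus $\Delta(\sigma)\le\Delta(\sigma_z)+F/R^2$. Subtracting gives $V_v(\sigma)-\Delta(\sigma)\ge\mu+Fg/2$. □

For the rest of this section, take $Q=0$ and $g=2/R^2$. Every precision in $\sigma_0$ is at most $P/R$, and the scores span at most $4mg$. Lemma 3 gives

$$\Delta_0\ge1-1/M,\qquad|V_v(\sigma_0)|\le4mgPN\le1/M.\tag{6}$$

For a target $\tau\in[\Delta_0,\Delta_0+2M^{-64}]$, set

$$\lambda=\frac1{2\tau+\mu},\qquad s=\lambda v.$$

By (6), $\lambda\in[1/2,2]$. Since $1-\lambda\mu=2\lambda\tau$, Lemma 4 yields

$$S_s(\sigma)=\lambda\left[\tau^2-(\Delta(\sigma)-\tau)^2\right]\quad\text{for regular }\sigma,\tag{7}$$

$$S_s(\sigma)\le\lambda\left[\tau^2-M^{-101}\right]\quad\text{for irregular }\sigma.\tag{8}$$

To verify (8), note that the lemma bounds $S_s$ by $\lambda[\tau^2-(\Delta-\tau)^2-\Delta/R^2]$. If $\Delta\ge1/2$, then $\Delta/R^2\ge M^{-101}$. Otherwise $(\Delta-\tau)^2\ge1/16$.

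### 4.2 The Most Violated Constraint

**Theorem 2.** *Given binary labels, rational scores $s$ and a rational threshold, it is NP-complete to decide whether $\max_\sigma S_s(\sigma)$ reaches the threshold. In particular, finding the most violated constraint (3) is NP-hard.*

*Proof.* A ranking is a certificate. For hardness, take $\tau=\Delta^*$ and the threshold $\lambda\tau^2$. By (7) and (8), a ranking reaches it exactly when the ranking is regular and has loss $\Delta^*$. By (5), such a ranking exists exactly when the formula is satisfiable. □

### 4.3 Training

A training algorithm need not use this oracle. The next result applies to every algorithm.

**Theorem 3.** *For Optimization Problem 1 with slack rescaling, one feature, two queries and $C=8$, it is NP-hard to decide whether the optimal weight is $w=1$.*

*Proof.* Let $D=PX^2\prod_up_u\prod_eq_e$, so $D\ge M^{90}$. The loss of every regular ranking lies in $\Delta^*+\mathbb Z/D$. Take $\tau=\Delta^*+1/(4D)$. The first query is the one constructed above, with features chosen so that weight $w$ produces scores $ws$. Its optimal slack is

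$$h_1(w)=\max_\sigma\Delta(\sigma)(1-wV_s(\sigma)).$$

Since $(\Delta_0-\tau)^2\le4M^{-128}<M^{-101}$, equations (7) and (8) show that all maximizers at $w=1$ are regular. Their loss is the regular value closest to $\tau$. This value, $\Delta^\dagger$, is unique because $\tau$ is not the midpoint of two points of $\Delta^*+\mathbb Z/D$. It equals $\Delta^*$ exactly when the formula is satisfiable.

By Lemma 4, all affine pieces of $h_1$ that are active at $w=1$ coincide. So $h_1$ is differentiable there, with

$$h_1'(1)=-\psi(\Delta^\dagger),\qquad\psi(\delta)=\lambda\delta(\delta+\mu).$$

By (6), $\psi$ is strictly increasing on $[\Delta_0,\infty)$, and $|\psi(\Delta^*)|\le8/M<1/4$.

The second query has one relevant and one non-relevant document, with score difference $wy$, where $y=\frac12-2\psi(\Delta^*)\in(0,1)$. Its optimal slack is $h_2(w)=\frac12\max\{0,1-wy\}$. The objective $\frac12w^2+4h_1(w)+4h_2(w)$ is strictly convex, and its derivative at 1 is

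$$1-4\psi(\Delta^\dagger)-2y=4\left(\psi(\Delta^*)-\psi(\Delta^\dagger)\right).$$

This vanishes exactly when $\Delta^\dagger=\Delta^*$. □

### 4.4 Size of Linear Formulations

Fix the labels of a query. A *linear formulation* of (2) or (3) is a system of linear equations and inequalities, with any auxiliary variables, whose projection onto $(s,\xi)$ is exactly the feasible set. A small formulation would turn training into one small quadratic program.

For (2), known techniques give $O(n^2)$ inequalities. Following [4, 7], pass each class of scores through a sorting network. Relax each comparator to $a'+b'=a+b$, $a'\ge a$, $a'\ge b$, and require the outputs to be sorted. True sorting is feasible. Any feasible output has the input in the convex hull of its permutations, so by convexity and symmetry its hinge loss is no smaller. On sorted scores, the hinge loss is the length of a longest path in the grid of interleavings, which can be bounded with one inequality per edge.

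For (3), nothing comparable exists. We use the following fact, due to Fiorini et al. [3] and, with this constant, to Kaibel and Weltge [8]. The matrix with entries $(1-|A\cap B|)^2$, indexed by $A,B\subseteq\{1,\dots,t\}$, has nonnegative rank at least $1.5^t$.

**Theorem 4.** *For infinitely many $n$, there is a binary labeling of $n$ documents for which every linear formulation of (3) has $2^{\Omega(n^{1/100})}$ inequalities.*

*Proof.* Take the formula on $t$ variables with a constraint on every pair, each allowing all four assignments. Every $B\subseteq\{1,\dots,t\}$ gives a solution $z^B$, and there are no others. Build the query with $M=\Theta(t^2)$ and $\tau=\Delta^*$, so $n=\Theta(t^{100})$.

If $x$ is the indicator vector of $B$, then

$$(1-|A\cap B|)^2=1-\sum_{a\in A}x_a+2\sum_{\{a,b\}\subseteq A}x_ax_b.$$

By Lemma 1, this equals $1+\sum_kc^A_kz^B_k$ for coefficients $c^A_k$ that do not depend on $B$. Let $e^A$ be the score vector with value $c_k^A$ on each $d_k$ and zero elsewhere. Then

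$$V_{e^A}(\sigma_{z^B})=\sum_kc_k^A(j_k-1+z^B_k)=\kappa_A+(1-|A\cap B|)^2$$

for a constant $\kappa_A$. For $\eta>0$, consider the points

$$s^A=s+\eta e^A,\qquad\xi^A=\lambda\tau^2-\eta\tau\kappa_A.$$

At point $A$, the constraint of $\sigma_{z^B}$ has slack $\eta\tau(1-|A\cap B|)^2\ge0$. By (7) and (8), every other constraint has positive slack at $\eta=0$. All these points are therefore feasible for a sufficiently small $\eta$.

Suppose a formulation has $K$ inequalities. By Farkas' lemma, the slack of any constraint (3) is, on the formulation, a nonnegative combination of the $K$ slacks and the constant 1. Evaluate these combinations at a lift of each point $(s^A,\xi^A)$. This gives a nonnegative factorization of the matrix with $K+1$ terms. Hence $K+1\ge1.5^t$. □

### 4.5 Running Time of Approximations

The hardness disappears at moderate accuracy. The upper bound below is the standard rounding of a dynamic program. The lower bound uses the Exponential Time Hypothesis (ETH), under which 3-SAT with $t$ variables and clauses in total cannot be solved in time $2^{o(t)}$ [6].

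**Proposition 1.** *On inputs of length $L$, a ranking with $S_s\ge(1-\epsilon)\max_\sigma S_s(\sigma)$ can be found in time $\mathrm{poly}(L,1/\epsilon)$. Time $\mathrm{poly}(L,\log(1/\epsilon))$ is impossible unless P = NP. Time $\mathrm{poly}(L)\,(1/\epsilon)^{o(1/\log\log(1/\epsilon))}$ is impossible under ETH.*

*Proof.* Each nonzero term $\rho_i/(P(i+\rho_i))$ is at least $1/(P(P+1))$. Round every term down to a multiple of $\epsilon/(P(P+1))$. The rounded loss lies between $(1-\epsilon)\Delta$ and $\Delta$, and it takes $O(P^2/\epsilon)$ values.

For fixed counts $\rho_i$, sorting each class by score minimizes $V_s$ [17, Observation 1]. Then $V_s$ is a sum of terms depending only on $(i,\rho_i)$. A dynamic program over $i$, $\rho_i$ and the accumulated rounded loss finds the least $V_s$ for each rounded value. If the optimum is positive, the candidate with the optimum's rounded loss is within a factor $1-\epsilon$ of it. If the optimum is zero, a perfect ranking attains it.

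For the lower bounds, use the instance of Theorem 2 and the number $D$ from the proof of Theorem 3. The maximum is $\lambda\tau^2$ for a satisfiable formula and at most $\lambda(\tau^2-D^{-2})$ otherwise. Since $\log D=O(M\log M)$, accuracy $\epsilon=2^{-cM\log M}$ separates the two cases for a suitable constant $c$. Here $M=O(t)$ and $L=\mathrm{poly}(t)$. The two excluded running times would solve 3-SAT in time $\mathrm{poly}(t)$ and $2^{o(t)}$, respectively. □

## 5. TRANSFORMED LOSSES

We return to margin rescaling and replace $\Delta$ by $f(\Delta)$. Such a transformation changes the relative importance of easy and difficult queries. For example, $f(\delta)=-\log(1-\delta)$ corresponds to geometric MAP [12], while $f(\delta)=2\delta-\delta^2$ rewards squared average precision.

Convex transformations yield to the usual parametric method for convex objectives (see, e.g., [11]).

**Proposition 2.** *Given $s$, one can list in polynomial time at most $PN+1$ rankings that include a maximizer of $f(\Delta)-V_s$ for every convex nondecreasing $f$ on $[0,1)$.*

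*Proof.* Let $s_i^+$ and $s_j^-$ be the relevant and non-relevant scores in decreasing order. Theorem 2 of [17], applied to $s/\lambda$, shows that for $\lambda>0$,

$$\max_\sigma\,[\lambda\Delta-V_s]=\sum_{j=1}^N\ \max_{1\le k\le P+1}\ \sum_{i=k}^P\left(\frac{\lambda i}{P(i+j)(i+j-1)}-s_i^++s_j^-\right),$$

and their algorithm returns a maximizer. Each summand is a maximum of $P+1$ lines in $\lambda$. So there are at most $PN$ breakpoints, which can be computed directly. List one maximizer for each open interval into which they divide $(0,\infty)$. By continuity, the list contains a maximizer for every $\lambda\ge0$.

Let $\sigma^*$ maximize $f(\Delta)-V_s$, and let $\lambda\ge0$ be the right derivative of $f$ at $\Delta(\sigma^*)$. The listed maximizer $\sigma$ for this $\lambda$ satisfies

$$f(\Delta(\sigma))-f(\Delta(\sigma^*))\ge\lambda(\Delta(\sigma)-\Delta(\sigma^*))\ge V_s(\sigma)-V_s(\sigma^*).$$

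Hence $\sigma$ is also optimal. □

Among nondecreasing polynomials, this is the only tractable case.

**Theorem 5.** *Fix a polynomial $f$ with rational coefficients that is nondecreasing on $[0,1]$, normalized so that $f(0)=0$. If $f$ is convex on $[0,1]$, a maximizer of $f(\Delta)-V_s$ can be found in polynomial time. Otherwise, finding one is NP-hard.*

*Proof.* The convex case follows from Proposition 2. Otherwise $f''<0$ on an open interval $J\subset(0,1)$. On $J$, the derivative $f'$ is nonnegative and strictly decreasing, so it is positive.

We use the final block of $\sigma_0$ to move the loss into $J$. At $Q=0$ we have $\Delta_0\ge1-1/M$. At $Q=N^2$, equation (1) gives $\Delta_0\le N(1+\ln P)/P\le1/M$. Increasing $Q$ by one changes $\Delta_0$ by at most $1/P\le1/M$. A search over $Q\le N^2$ therefore brings $\Delta_0$ within $1/M$ of the midpoint of $J$. The target $\Delta^*$ and all regular losses lie in $[\Delta_0,\Delta_0+1/M]$. Taking $M$ above a constant that depends on $f$ puts them all in $J$.

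Now set $\lambda=f'(\Delta^*)$, $g=4+2f(1)/\lambda$ and $s=\lambda v$. Let

$$\theta=f(\Delta^*)-\lambda\Delta^*-\lambda\mu.$$

By Lemma 4, a regular ranking has objective $f(\Delta)-\lambda\Delta-\lambda\mu$. Strict concavity on $J$ makes this at most $\theta$, with equality exactly when $\Delta=\Delta^*$. An irregular ranking has objective at most

$$f(1)-\lambda\mu-\lambda g/2=-2\lambda-\lambda\mu<\theta.$$

By (5), the maximum equals $\theta$ exactly when the formula is satisfiable. □

## 6. CONCLUSIONS AND FUTURE WORK

The exact oracle of Yue et al. extends to convex nondecreasing transformations of the average precision loss. Unless P = NP, it extends neither to slack rescaling nor to any nonconvex nondecreasing polynomial transformation. Margin rescaling also has polynomial-size linear formulations, while slack rescaling unconditionally has none. All these lower bounds come from one fact: the precision values of a single binary ranking can encode a Boolean formula.

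Our instances use long lists and very fine accuracy, so they do not rule out practical approximate training. It remains open to reduce the degree of the reduction and to find the best dependence on $\epsilon$ in Proposition 1. We also do not know whether Theorem 1 holds when all documents are tied, which asks whether a given number is the average precision of any ranking with given $P$ and $N$.
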